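# Stable Districts with Random Centers: Travel Distance and the Cost of Circle Growing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stable graph matching, the $n$ vertices of a weighted network are divided among $k$ centers, $q=n/k$ to each, by the stable assignment for shortest-path preferences. We study these districts when the network is arbitrary and the centers are uniformly random. The expected total travel distance is $O(k^{\alpha})$ times that of an optimal assignment, where $\alpha=(1-\log_3 2)/2\approx0.1845$. For every $q\ge3$, planar networks attain this bound. In networks of covering dimension $\delta$, the ratio is polylogarithmic in $n$ when $\delta\le\log_34$, and for $q\ge3$ it can be polynomial in $k$ above this threshold.

We also answer a question of Eppstein, Goodrich, Korkmaz and Mamano, who asked whether random centers speed up their circle-growing algorithm. On arbitrary planar networks they do not. On networks of bounded dimension and polynomial spread they save a power of $k$ for every quota, up to logarithmic factors. For fixed $q\ge3$ we determine that power exactly.

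## 1 Introduction

A *districting* method assigns a population to facilities, such as schools or polling places, so that the facilities carry equal loads and people do not travel far. Eppstein, Goodrich, Korkmaz and Mamano [7] proposed doing this on a road network by stable matching. Vertices and centers rank each other by distance, and no vertex and center may prefer each other to what they were assigned. They argued that such districts have some degree of compactness. In their experiments the centers were random and a heuristic called *circle growing* was the fastest method. They asked whether its advantage could be proved.

We quantify both compactness and speed in that model. A *network* is a connected undirected graph with vertex set $V$, positive edge lengths and shortest-path distance $d$. It has $n=qk$ vertices, where $q,k\ge2$ are integers. Ties are broken by an arbitrary fixed order on pairs of vertices. The set $C$ of centers is a uniformly random $k$-subset of $V$, and each center must receive $q$ vertices.

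**Definition (price of stability).** Let $\mathrm{STAB}$ be the total distance from the vertices to their centers in the stable assignment. Let $\mathrm{OPT}$ be the least total distance of any assignment with the same centers and quotas. The *price of stability* of the network is $\mathbb E\,\mathrm{STAB}/\mathbb E\,\mathrm{OPT}$.

**Definition (dimension).** A network has *dimension* $\delta\ge1$, with constant $\lambda$, if for all $0<r\le R$ every ball of radius $R$ can be covered by $\lambda(R/r)^\delta$ balls of radius $r$. Its *spread* $\Phi$ is the ratio of its largest distance to its smallest positive distance.

A square grid has dimension 2, and bounded dimension is equivalent to bounded doubling dimension. In statements about dimension, implied constants depend on $\delta$ and $\lambda$. All other constants are absolute.

Circle growing runs Dijkstra's algorithm from all centers at the same speed, and stops each search when its center is full. The *load* of a vertex is the number of searches that settle it. The worst-case load is $k$.

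### 1.1 New Results

Put
$$p=\log_32,\qquad \alpha=\frac{1-p}2,\qquad \gamma=\max\Big\{\frac12,\,1-\frac p\delta\Big\},\qquad \eta=\frac{(1-\gamma)^2}{3-2\gamma}.$$
We prove the following.

- Every network has price of stability $O(k^\alpha)$ (Theorem 6). For every $q\ge3$ and all large $k$, some planar network has price $\Omega(k^\alpha)$ (Theorem 13).
- In dimension $\delta$ the price is $O(k^{\gamma-1/2}\log^2n)$ (Theorem 8). For $q\ge3$ and $\delta\le2$ the exponent is optimal (Theorem 13). It is zero up to $\delta=\log_34\approx1.26$ and reaches $\alpha$ exactly at $\delta=2$.
- In dimension $\delta$ with polynomial spread, every vertex has expected load $\tilde O(\min\{qk^\gamma,k^{1-\eta}\})$, where $\tilde O$ hides powers of $\log n$ (Theorem 10). For $\delta=2$ the two exponents are about $0.685$ and $0.939$.
- For fixed $q\ge3$ the exponent $\gamma$ is optimal. Without a bound on dimension, the average load can be $\Omega(k)$ even on a tree (Theorem 13).

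The networks that give the dimension-dependent lower bounds are in general neither planar nor sparse.

The upper bounds come from one deterministic inequality. It bounds the unfinished part of the stable matching in any region by a concave cost of any other matching near that region. The lower bounds exploit a bias. Random centers supply each region with the right capacity on average, but for $q\ge3$ stable matching can move that capacity in a preferred direction. A suitable network amplifies this drift.

### 1.2 Prior Related Work

Stable matching is due to Gale and Shapley [8]. With preferences given by distance, the stable assignment is unique and is found by repeatedly matching a closest available pair [7].

Reingold and Tarjan [12] showed that this greedy rule has worst-case ratio $\Theta(n^{\log_2(3/2)})\approx n^{0.585}$ for metric perfect matching. Emek, Langner and Wattenhofer [6] studied the price of exact and approximate stability with metric preferences. We use two ideas from [12]: merging alternating paths, and spacing points like a Cantor set. Ottolini and Steinerberger [11] proved global bounds on concave costs of greedy bipartite matching in arbitrary metrics. We know of no earlier improvement on the worst-case ratio for random centers in arbitrary networks.

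Average-case analyses of the greedy rule have treated particular random geometries, such as random Euclidean points [2] and random shortest-path metrics [3]. Hoffman, Holroyd and Peres [9] introduced stable allocation to Poisson centers, including the continuous form of circle growing and its monotonicity in the set of centers. Holroyd, Pemantle, Peres and Schramm [10] proved power-law bounds on its distances. Those arguments use translation invariance, which a network need not have.

Yang and Yu [13] proved a sharp growth inequality for optimal matchings of independent samples. It implies the counterpart of our Lemma 5 for sampling with replacement.

## 2 Stable matching as cancellation of charges

A center is its own nearest vertex, so the stable assignment gives it to itself. By the triangle inequality, some optimal assignment does the same. Give every center *charge* $\xi(c)=q-1$ and every other vertex charge $\xi(v)=-1$. We view integer charges as positive and negative unit *tokens*.

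Then $\mathrm{OPT}$ is the least total length of a *pairing*, meaning a perfect matching of positive to negative tokens. In particular, for every 1-Lipschitz function $\varphi$,
$$|\langle\varphi,\xi\rangle|\le\mathrm{OPT}.\tag{1}$$

The closest-pair rule of [7] takes the following form, which makes sense for any real charges.

**Algorithm 1 (cancellation).**

*Input:* a real charge at each vertex.

1. Scan the pairs of vertices in increasing order of distance.
2. When a scanned pair has charges of opposite signs, move both toward zero by the smaller of their absolute values.

Let $Q_t$ be the charge vector *at time* $t$, after all pairs at distance at most $t$ have been scanned. Write $\|Q\|_A=\sum_{x\in A}|Q(x)|$ and $\|Q\|=\|Q\|_V$. Let $B(x,r)$ denote a closed ball.

Charges never change sign or grow in absolute value, and their sum is conserved. At time $t$, a set of diameter at most $t$ is *single-signed*: it contains no two opposite charges. So if the total charge is zero,
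$$\|Q_t\|\le2\|Q_t\|_{V\setminus D}\qquad\text{whenever }\operatorname{diam}D\le t.\tag{2}$$
Also, $\mathrm{STAB}=\frac12\int_0^\infty\|Q_t\|\,dt$.

We sometimes use the *independent model*, in which each vertex is a center independently with probability $1/q$. In both models, the total charge $\xi(D)$ of a set $D$ has mean zero and variance at most $q|D|$. Thus
$$\mathbb E|\xi(D)|\le\sqrt{q|D|},\qquad\text{and also}\qquad\mathbb E\|\xi\|_D\le2|D|.\tag{3}$$
Adding or deleting random centers couples the two models so that their charge vectors have expected $\ell_1$ distance at most $q\sqrt k$.

The first lemma is an instance of a principle of Crandall and Tartar [4].

**Lemma 1.** *Any fixed sequence of steps of Algorithm 1 preserves the coordinatewise order of charge vectors and does not increase their $\ell_1$ distance.*

*Proof.* A step sends $(a,b)$ to $(\operatorname{med}(0,a,a+b),\operatorname{med}(0,b,a+b))$, where $\operatorname{med}$ is the median. This map is nondecreasing and preserves the sum. Changing one input by $h$ therefore changes the output by exactly $|h|$ in $\ell_1$. Change the inputs one at a time and compose the steps. ∎

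Our main tool is a local form of the Reingold–Tarjan argument. Write $|e|$ for the length of a pair $e$.

**Lemma 2.** *Let $\xi$ be an integer vector with sum zero, and let $\pi$ be any pairing of its tokens. For every $A\subseteq V$ and $t>0$,*
$$\|Q_t\|_A\le4\sum_e\min\{1,|e|/t\}^p,$$
*where the sum is over the pairs $e\in\pi$ having an endpoint within distance $t$ of $A$.*

*Proof.* Cancel tokens one pair at a time, and call a token *live* until it is cancelled. The pairs of $\pi$ and the cancelled pairs form disjoint alternating paths and cycles. The live tokens are the ends of the paths, and the two ends of a path have opposite signs.

For a path or subpath $P$, let $\ell(P)$ be its length and let $w(P)=\sum_{e\in P\cap\pi}|e|^p$. We claim that every path $P$ satisfies

1. $\ell(P)^p\le w(P)$;
2. $(\ell(P')/2)^p\le w(P')$ for every segment $P'$ that starts at an end of $P$.

Both statements hold initially. A cancellation either closes a cycle or joins two paths $P_1,P_2$. Suppose it joins paths of lengths $a\le b$ by a pair of length $g$. The cancelled pair is a closest live opposite pair, so $g\le a$. By concavity and $3^p=2$,
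$$(b+2a)^p-b^p\le(3a)^p-a^p=a^p.$$
Hence $(a+b+g)^p\le a^p+b^p$, which proves (1) for the joined path.

A new segment as in (2) consists of one whole path, say $P_1$, then the cancelled pair, then a possibly empty segment $P_2'$ starting at an end of the other path. Half its length is at most $\ell(P_1)+\ell(P_2')/2$. Statement (2) follows from the subadditivity of $x^p$.

Now take a token in $A$ that is live at time $t$. The other end of its path is at distance more than $t$. Let $P'$ be the shortest segment starting at the token whose length exceeds $t$. Every pair of $P'$ has an endpoint within distance $t$ of $A$. Moreover,
$$\sum_{e\in P'\cap\pi}\min\{1,|e|/t\}^p\ge\tfrac12.$$
This is clear if some $|e|\ge t$, and otherwise it follows from statement (2). Each pair of $\pi$ is counted for at most two live tokens. ∎

## 3 Upper bounds on the price of stability

### 3.1 Arbitrary networks

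Let $\mathrm{MED}=\min_o\sum_xd(x,o)$ be the cost of serving everyone from one vertex.

**Lemma 3.** *For every set of $k$ centers, $\mathrm{STAB}\le44\,\mathrm{OPT}^p(\mathrm{OPT}+\mathrm{MED})^{1-p}$.*

*Proof.* Let $o$ attain $\mathrm{MED}$ and let $\pi$ be an optimal pairing. Let $\rho_e$ be the larger distance from $o$ to an endpoint of $e$. The negative tokens lie at distinct vertices, so $\sum_e\rho_e\le\mathrm{MED}+\mathrm{OPT}$. By (2), and by Lemma 2 at time $t/4$,
$$\mathrm{STAB}\le\int_0^\infty\|Q_{t/4}\|_{V\setminus B(o,t/2)}\,dt\le4\sum_{e\in\pi}\int_0^{4\rho_e}\Big(\frac{4|e|}t\Big)^pdt=\frac{16}{1-p}\sum_{e\in\pi}|e|^p\rho_e^{1-p}.$$
Hölder's inequality finishes the proof. ∎

It remains to show that random fluctuations keep $\mathrm{OPT}$ from being much smaller than $\mathrm{MED}$.

**Lemma 4.** *Let $(x_1,y_1),\dots,(x_\nu,y_\nu)$ be disjoint pairs of vertices. Let $\varphi:V\to\mathbb R$ and $h_i=|\varphi(x_i)-\varphi(y_i)|$. Then*
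$$\mathbb E|\langle\varphi,\xi\rangle|\ge\frac{\sum_ih_i}{4\sqrt{1+2(\nu-1)/q}}.$$

*Proof.* Let $I$ index the pairs that contain exactly one center. Condition on $I$ and on the centers outside these pairs. Then $\langle\varphi,\xi\rangle$ is a constant plus $\frac q2\sum_{i\in I}\pm h_i$, with independent fair signs. By symmetry and Khintchine's inequality, its mean absolute value is at least
$$\frac q2\Big(\frac13\sum_{i\in I}h_i^2\Big)^{1/2}\ge\frac q4\sum_{i\in I}\frac{h_i}{\sqrt{|I|}}.$$
We have $\Pr(i\in I)\ge\frac2q(1-\frac1q)\ge\frac1q$. Given $i\in I$, each vertex outside pair $i$ is a center with probability $(k-1)/(n-2)\le1/q$. So $\mathbb E[\,|I|\mid i\in I\,]\le1+2(\nu-1)/q$. Apply Jensen's inequality to $|I|^{-1/2}$. ∎

**Lemma 5.** *Every network satisfies $\mathrm{MED}\le296\sqrt k\;\mathbb E\,\mathrm{OPT}$.*

*Proof.* First let $q=2$, and write $W=\mathbb E\,\mathrm{OPT}$. Let $r_j(x)$ be the distance from $x$ to its $j$th nearest other vertex, and put
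$$\theta(x)=\max_{1\le j\le k}r_j(x)/\sqrt j.$$
Let $j_x$ attain the maximum and put $r_x=r_{j_x}(x)$. At most $j_x$ vertices are at distance less than $r_x$ from $x$.

Let $\nu=|B(x,r_x/6)|\le j_x$. Since $r_\nu(x)>r_x/6$, maximality gives $\nu\ge j_x/36$. The function $\varphi_x=(r_x/3-d(x,\cdot))_+$ is at least $r_x/6$ on $\nu$ vertices and vanishes on at least $k\ge\nu$ vertices. By Lemma 4,
$$\mathbb E|\langle\varphi_x,\xi\rangle|\ge r_x\sqrt\nu/24\ge\theta(x)j_x/144.$$

We now use a Vitali covering argument. Consider the vertices in decreasing order of $r_x$. Select $x$ unless $d(x,x')\le(r_x+r_{x'})/3$ for some $x'$ already selected. Every vertex is at distance less than $r_x$ from some selected $x$, so the selected values $j_x$ sum to at least $2k$.

If $x\neq x'$ are selected and $\varphi_x(y),\varphi_{x'}(y')>0$, then $\varphi_x(y)+\varphi_{x'}(y')<d(y,y')$. Hence every signed sum of the selected functions is 1-Lipschitz. Choosing the signs according to $\xi$ and using (1), we get $W\ge2k\,\theta(o)/144$, where $o$ minimizes $\theta$. Therefore $r_k(o)\le72W/\sqrt k$.

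Apply Lemma 4 to $d(o,\cdot)$, pairing the $k$ vertices nearest to $o$ with the other $k$. This gives
$$\sum_xd(x,o)\le4\sqrt k\,W+2k\,r_k(o)\le148\sqrt k\,W.$$
So for $q=2$, the mean distance $\Delta$ between distinct vertices is at most $148W/\sqrt k$.

For general $q$, choose $2k$ distinct random vertices and split them at random into $k$-sets $C$ and $C'$. Take an optimal assignment to each set, and for every vertex join its two centers. The result is a $q$-regular bipartite multigraph of total length at most $\mathrm{OPT}(C)+\mathrm{OPT}(C')$. It splits into $q$ perfect matchings between $C$ and $C'$.

Apply the case $q=2$ to the metric on $C\cup C'$, whose mean distance has expectation $\Delta$. We obtain $2\,\mathbb E\,\mathrm{OPT}\ge q\sqrt k\,\Delta/148$. Finally, $\mathrm{MED}\le n\Delta=qk\Delta$. ∎

**Theorem 6.** *For every $q\ge2$, every network has price of stability $O(k^\alpha)$.*

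*Proof.* The bound of Lemma 3 is concave in $\mathrm{OPT}$. By Jensen's inequality and Lemma 5, the price is at most $44(1+296\sqrt k)^{1-p}$. ∎

### 3.2 Networks of bounded dimension

An *$r$-net* of a set is a maximal subset whose pairwise distances exceed $r$. The balls of radius $r$ around its points cover the set. In dimension $\delta$, it has $O((R/r)^\delta)$ points in any ball of radius $R\ge r$. In particular, the balls of radius $O(r)$ around its points have bounded overlap.

We apply Lemma 2 to a hierarchical pairing, a standard device in random matching (compare [1]).

**Lemma 7.** *In a network of dimension $\delta$, let $z\in V$, $t>0$ and $a=|B(z,3t)|$. In either model of random centers,*
$$\mathbb E\|Q_t\|_{B(z,2t)}=O\big(\min\{a,\;q(a/q)^\gamma\log k\}\big).$$

*Proof.* The bound $2a$ follows from (3), and it suffices when $a\le q$. Let $a>q$. In the independent model, first add a distant vertex that makes the total charge zero. This does not affect $Q_t$.

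Let $h=O(\log k)$ be the least integer with $2^{h\delta}\ge a/q$. For $0\le i\le h$, take a $(t2^{-i})$-net $Z_i$ of $B(z,3t)$. Attach each vertex of this ball to a nearest point of $Z_h$, and each point of $Z_i$ to a nearest point of $Z_{i-1}$. This defines nested partitions in which level $i$ has $O(2^{i\delta})$ cells, each of diameter at most $4t2^{-i}$.

Pair as many tokens as possible inside the cells of level $h$, then inside those of level $h-1$, and so on. After level 0, complete the pairing arbitrarily.

At most $a$ pairs are formed at level $h$. A cell $D$ leaves $|\xi(D)|$ tokens unpaired. By (3) and Cauchy–Schwarz, level $i$ leaves $O(\sqrt{qa}\,2^{i\delta/2})$ tokens in expectation. Lemma 2 now gives the bound
$$O\Big(a2^{-hp}+\sqrt{qa}\sum_{i=0}^h2^{i(\delta/2-p)}\Big)=O\big(q(a/q)^\gamma(h+1)\big).\qquad∎$$

**Theorem 8.** *For every $q\ge2$, a network of dimension $\delta$ has price of stability $O(k^{\gamma-1/2}\log k\log n)$.*

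*Proof.* Fix $t$ and a $t$-net of $V$. Call a net point $z$ *light* if $|B(z,4t)|\le n/2$, and put $a_z=|B(z,3t)|$.

For light $z$, pair the vertices of $B(z,3t)$ with distinct vertices outside $B(z,4t)$. Lemma 4, applied to $\varphi_z=(4t-d(z,\cdot))_+$, gives
$$\mathbb E|\langle\varphi_z,\xi\rangle|=\Omega\big(t\min\{a_z,\sqrt{qa_z}\}\big).$$
By bounded overlap, every signed sum of the $\varphi_z$ is $O(1)$-Lipschitz. So (1) gives
$$t\sum_{z\text{ light}}\min\{a_z,\sqrt{qa_z}\}=O(\mathbb E\,\mathrm{OPT}).$$

Any two net points that are not light are within distance $8t$. The union of their balls of radius $t$ therefore has diameter at most $10t$. By (2), Lemma 7 and $a_z/q\le k$,
$$\mathbb E\|Q_{10t}\|\le2\sum_{z\text{ light}}\mathbb E\|Q_t\|_{B(z,t)}=O(k^{\gamma-1/2}\log k)\,\frac{\mathbb E\,\mathrm{OPT}}t.$$

Now integrate over time. Times below $\mathbb E\,\mathrm{OPT}/n$ contribute at most $\mathbb E\,\mathrm{OPT}$, because $\|Q_t\|\le2n$. Times above the diameter contribute nothing, and the diameter is at most $\mathrm{MED}\le296\sqrt k\,\mathbb E\,\mathrm{OPT}$. Over the remaining range, $\int dt/t=O(\log n)$. ∎

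## 4 Circle-growing algorithm

Scale lengths so that the smallest distance is 1. Call a center $c$ *active* at time $t$ if $Q_t(c)>0$.

Lemma 7 bounds the unused capacity of the active centers in a ball. If $q$ is large, however, many centers might stay active while each lacks only a few vertices. We limit this by showing that one extra center nearby would usually leave such a center with much more unused capacity.

**Lemma 9.** *In a network of dimension $\delta$, the expected number of centers in $A=B(z,2t)$ that are active at time $t$ is*
$$O\big(\min\{qk^\gamma,\;k^{1-\eta}\log2\Phi\}\log k\big).$$

*Proof.* An active center has charge at least 1, so the first bound follows from Lemma 7.

For the second bound, put $\beta=1-\gamma$, $M=k^{\beta/(1+2\beta)}$ and $K=M^\beta=k^\eta$. Then $KMk^\gamma=k/K=k^{1-\eta}$. If $q<K$, the first bound suffices, so assume $q\ge K$.

By Lemma 1, the number of active centers in $A$ is an increasing function of $C$. The independent model has at least $k$ centers with probability at least $1/2$. Losing a factor of 2, we may work in that model.

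For $1\le h<n$, let $s_h(x)$ be the largest $s\in\{2^i:i\in\mathbb Z\}$ with $|B(x,2s)|\le h$. It takes $O(\log2\Phi)$ values, and $|B(x,4s_h(x))|>h$. Write $s(x)=s_{Mq}(x)$. We divide the active centers $c\in A$ into four classes.

*Class 1: $Q_t(c)\ge q/2$.* By Lemma 7, the expected size of this class is $O(k^\gamma\log k)$.

*Class 2: $Q_{s(c)}(c)\ge q/2$.* For each value $s$, take an $s$-net of $\{x:s(x)=s\}$. For its points $y$, the numbers $a_y=|B(y,4s)|$ exceed $Mq$ and sum to $O(n)$. By Lemma 7, the expected absolute charge on this set at time $s$ is
$$O\Big(\sum_yq(a_y/q)^\gamma\log k\Big)=O(nM^{-\beta}\log k).$$
So the expected size of the class is $O((k/K)\log k\log2\Phi)$.

*Class 3: at least $q/4$ bad vertices are assigned to $c$.* To define bad vertices, let $N(v)$ consist of the first $\lceil q/K\rceil$ vertices in the preference order of $v$, starting with $v$ itself. Call $v$ *bad* if $N(v)$ contains a center or if $|B(v,s_q(v))|<q/K$. Otherwise call it *good*.

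The first condition has probability at most $2/K$. For the second, fix a value $s$ of $s_q$ and take an $s$-net of the vertices that satisfy the condition with this value. Each net point has more than $q$ vertices within distance $4s$, so there are $O(k)$ net points. Each covers fewer than $q/K$ vertices. Thus there are $O((n/K)\log2\Phi)$ bad vertices in expectation, and the expected size of the class is $O((k/K)\log2\Phi)$.

*Class 4: all other active centers in $A$.* Such a center $c$ has received more than $q/2$ vertices by time $\min\{t,s(c)\}$. At least $q/4$ of them are good. Let $v$ be one of these, and let $x\in N(v)$. Then $x$ is not a center, $v$ prefers $x$ to $c$, and $d(c,x)\le2s(c)$.

Suppose we make $x$ a center. We have $d(x,v)\le s_q(v)$, so at most $q$ vertices lie within distance $d(x,v)$ of $x$. Hence $x$ is not full when its search reaches $v$. It follows that $v$ is assigned before the pair $\{c,v\}$ is scanned.

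By Lemma 1, $c$ is still active at time $t$ after $x$ is added. Up to that time, it receives exactly the vertices that are still negative when their pair with $c$ is scanned. By Lemma 1 again, this set can only shrink. Summing the losses over all choices of $v$ and $x$ gives
$$\sum_{x\in B(c,2s(c))\setminus C}Q_t^{C\cup\{x\}}(c)\ge\frac{q^2}{4K},$$
where the superscript indicates the set of centers.

Sum this over Class 4 and take expectations. For $x\notin C$, the set $C$ is $q-1$ times as likely as $C\cup\{x\}$. If $F$ is the size of Class 4 and $N_c$ counts the other centers in $B(c,2s(c))$, we get
$$\frac{q^2}{4K}\,\mathbb EF\le(q-1)\,\mathbb E\sum_{c\in C\cap A}N_c\,Q_t(c).$$

We have $N_cQ_t(c)\le2MQ_t(c)+q(N_c-2M)_+$. The variable $N_c$ is binomial with mean at most $M$ and is independent of the event $c\in C$. Hence $\mathbb E(N_c-2M)_+\le\mathbb E\,2^{N_c-2M}\le(e/4)^M$. Lemma 7 gives
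$$\mathbb EF=O\big(KMk^\gamma\log k+Kk(e/4)^M\big)=O(k^{1-\eta}\log k).\qquad∎$$

**Theorem 10.** *In a network of dimension $\delta$ and spread $\Phi$, with any $q\ge2$, every vertex has expected load at most*
$$\Lambda=O\big(\min\{qk^\gamma,\;k^{1-\eta}\log2\Phi\}\log k\log2\Phi\big).$$
*If the network has $m$ edges, circle growing takes expected time $O(\Lambda m\log n)$.*

*Proof.* Suppose the search from $c\ne v$ settles $v$. Let $t$ be the power of two with $t<d(c,v)\le2t$. Then $c$ lies in $B(v,2t)$ and is active at time $t$. Sum Lemma 9 over the $O(\log2\Phi)$ possible values of $t$.

With one shared heap, and a search tree holding the labels of each search, settling $v$ once takes time $O(\deg(v)\log n)$. ∎

## 5 Lower bounds

Throughout this section $q\ge3$. A *group* is a set of vertices at one location. We first treat distances within a group as zero and allow any tie-breaking order. Section 5.3 makes these distances positive.

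### 5.1 A biased edge

A *rung* consists of a left group of $s=\lceil q/100\rceil$ vertices and a right group of $q$ vertices, at distance 1.

**Lemma 11.** *Run Algorithm 1 on a rung in the independent model. The expected final charge of the right group is at least $q/20000$, and it does not depend on tie-breaking.*

*Proof.* Let $X$ and $Y$ be the initial totals of the left and right groups. Both have mean zero. The final total on the right is
$$Y+\min(X_+,Y_-)-\min(X_-,Y_+).$$

Write $Y=q(Z-1)$ with $Z\sim\mathrm{Bin}(q,1/q)$. Put $u=\Pr(Z=0)$ and $u'=\Pr(Z\ge2)$. Since $\mathbb EZ=1$, we have $u=\mathbb E(Z-1)_+$. Therefore
$$u-u'\ge\Pr(Z=3)=\tfrac16\big(1-\tfrac2q\big)\big(1-\tfrac1q\big)^{q-2}\ge\tfrac1{18e}>\tfrac1{50}.$$

Because $X_-\le q$ and $\mathbb EX_+=\mathbb EX_-$, the expected final total equals
$$(u-u')\,\mathbb EX_--u\,\mathbb E(X-q)_+.$$
Here $\mathbb EX_-=s(1-1/q)^s\ge s/2$. Also, $(X-q)_+$ is at most $q$ times the number of pairs of centers in the left group, so $\mathbb E(X-q)_+\le s(s-1)/(2q)\le s/200$. The expected total is thus at least $s/100-s/200\ge q/20000$. ∎

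### 5.2 Amplifying the bias

**The chain.** A *ladder* consists of $N$ rungs and two *hub* vertices. Unit edges join the left hub to every left group and the right hub to every right group. Groups on different rungs are at distance 2 if they are on the same side, and at distance 3 otherwise.

Define spans $L_j$, gaps $g_j$ and checkpoints $\tau_j$ by $L_0=1$, $g_0=5/2$, $\tau_0=2$, and for $j\ge1$,
$$L_j=2L_{j-1}+g_{j-1},\qquad g_j=L_j-\tfrac12,\qquad\tau_j=L_j-1.$$
All three are $\Theta(3^j)$, and $\tau_j<g_j<\tau_{j+1}$.

A *chain* of level 0 is a ladder. A chain of level $j+1$ consists of two chains of level $j$, with an edge of length $g_j-2$ from the last hub of the first to the first hub of the second. Chains are planar.

Give the groups positions on a line. The two sides of a ladder are 1 apart, and the two halves of a chain of level $j+1$ are $g_j$ apart. A chain of level $j$ then spans length $L_j$. The distance between groups in different ladders is the difference of their positions.

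**The product.** Fix a top level $J$ and positive integers $b_0,\dots,b_{J-1}$, and put $P_j=b_0\cdots b_{j-1}$. Let $U$ be a set of $P_J$ points arranged in nested *clusters*. Clusters of level 0 are points, and a cluster of level $j+1$ consists of $b_j$ clusters of level $j$. Distinct points whose smallest common cluster has level $j$ are at distance $\tau_j$.

Take the product of $U$ with the non-hub vertices of a chain of level $J$, using the maximum of the two distances. A *block* of level $j$ is the product of a cluster and a subchain, both of level $j$. It has
$$n_j=2^jP_jN(q+s)$$
vertices. Its *left end* and *right end* consist of its vertices at the two extreme positions, and the rest is its *interior*. The construction gives three facts about a block of level $j$.

- Every vertex outside the block is more than $\tau_j$ away, so the block evolves in isolation through time $\tau_j$.
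- Each end has diameter at most $\tau_j$.
- Each interior vertex is within distance $\tau_j$ of the whole block, since its position is at least 1 from both extremes.

In the independent model, call the expected charge of the right end at time $\tau_j$ the *strength* of the block. Let $\mu_j$ be the least strength of a block of level $j$. By Lemma 11, all blocks of level 0 have the same strength $\mu_0\ge Nq/20000$.

**Lemma 12.** *If $\mu_j\ge0$, then $\mu_{j+1}\ge b_j\big(\mu_j-10\sqrt{qn_j}\big)$.*

*Proof.* Consider a block of level $j$ and strength $\mu$. Call a charge vector on it *ideal* if the interior has no charge and the left and right ends are single-signed with totals $-\mu$ and $\mu$. We first show that the state at time $\tau_j$ is close to an ideal vector.

At that time both ends are single-signed. Let $X$ and $Y$ be their totals, and let $S$ be the total of the block. If the interior has any charge, the whole block is single-signed. In all cases, therefore, the absolute charge of the interior is at most $|S|$. It follows that $|X+\mu|\le2|S|+|Y-\mu|$. The $\ell_1$ distance to some ideal vector is thus at most $3|S|+2|Y-\mu|$.

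By Lemma 1, changing whether one vertex is a center changes $Y$ by at most $q$. The Efron–Stein inequality [5] bounds the variance of a function of independent variables by the sum of its expected variances in the individual variables. It gives $\operatorname{Var}Y\le n_jq^2/q=qn_j$. Together with (3), this bounds the expected distance to an ideal vector by $5\sqrt{qn_j}$.

Now take a block of level $j+1$. At time $\tau_j$, replace the states of its $2b_j$ subblocks by these ideal vectors, and continue the scan. Subblocks over different clusters do not interact before time $\tau_{j+1}$. Consider the two subblocks over one cluster, with strengths $\mu$ and $\mu'$.

Their facing ends are at distance $g_j$. These are the closest opposite charges still to be scanned, so they cancel first. If $j=0$, then $\mu=\mu'$ and both facing ends vanish. If $j\ge1$, whatever remains on a facing end cancels at time $L_j<\tau_{j+1}$ against the other end of its own subblock. In both cases only the two outer ends remain, with totals $-\min\{\mu,\mu'\}$ and $\min\{\mu,\mu'\}$.

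The outer ends are $L_{j+1}>\tau_{j+1}$ apart. So in the modified process, the right end of the large block has charge at least $b_j\mu_j$ at time $\tau_{j+1}$. By Lemma 1, the expected charge in the true process is smaller by at most $2b_j\cdot5\sqrt{qn_j}$. ∎

We have $\sqrt{qn_j}\le q\sqrt{2^{j+1}P_jN}$. Divide the inequality of Lemma 12 by $P_{j+1}$ and use induction. This shows that
$$\sum_{j<J}\sqrt{2^j/P_j}\le10^{-6}\sqrt N\quad\Longrightarrow\quad\mu_J\ge\frac{qNP_J}{30000}=\Omega\Big(\frac{n_J}{2^J}\Big).\tag{4}$$

### 5.3 Choosing the parameters

**Theorem 13.** *Let $q\ge3$, and let $k$ be sufficiently large (depending only on $\delta$ where it appears). For each of the following properties there is a network on $n=qk$ vertices that has it under every tie-breaking order.*

1. *It is planar and has price of stability $\Omega(k^\alpha)$.*
2. *For a given $\delta\in(\log_34,2]$, it has dimension $\delta$ and price $\Omega(k^{\gamma-1/2}/\log k)$.*
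3. *For a given $\delta\ge1$, it has dimension $\delta$, polynomial spread and expected average load $\Omega(k^\gamma)$.*
4. *It is a tree of bounded spread, with average load $\Omega(k)$ for every placement of the centers.*

*In (2) and (3), the covering constant $\lambda$ depends only on $\delta$.*

*Proof.* We use two choices of parameters.

*The planar choice.* Let all $b_j=1$ and $N=\lceil(9/2)^J\rceil$. The hypothesis of (4) holds for large $J$. The network is the chain itself, including its hubs. It has $\Theta(q9^J)$ vertices.

*The choice for dimension $\delta>\log_34$.* Put $b=3^\delta/2>2$. Choose $b_j\in\{\lfloor b\rfloor,\lceil b\rceil\}$ so that $P_j=\Theta(b^j)$. The sum in (4) is then bounded, so a constant $N=N(\delta)$ suffices. The network is the complete graph on the groups of the product, with their distances as edge lengths. It has $\Theta(q3^{\delta J})$ vertices.

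A ball of radius $3^j$ meets $O(1)$ blocks of level $j$. Each of these consists of $O(3^{\delta(j-i)})$ blocks of level $i$ and diameter $O(3^i)$. A block of level 0 has $O(1)$ groups. So this network has dimension $\delta$.

*Completing the networks.* In either case, take the largest $J$ that uses at most $n$ vertices. Then $n_J=\Theta(n)$. Put all remaining vertices in one more group, attached by an edge of length $L_J$. It plays no part through time $\tau_J$.

Lay out each group as a path with edges of length $1/(10n)$, attaching all outside edges to its first vertex. The original distances are multiples of $1/2$, and each grows by less than $1/5$. So this change only breaks ties in the scan, and we continue to index times by the original distances. It does not decrease $\mathrm{STAB}$ and adds $O(n)$ to $\mathrm{OPT}$. It preserves planarity and dimension $\delta\ge1$, and it makes the spread polynomial.

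*The stable cost.* Passing from the independent model to exactly $k$ centers changes the charges by at most $q\sqrt k=n/\sqrt k$ in expected $\ell_1$ distance. In the planar case, the charges of the hubs add $O(2^J)$. For both choices $2^J=o(\sqrt k)$, so these errors are $o(n/2^J)$.

By (4) and Lemma 1, the expected charge of the right end at time $\tau_J$ is $\Omega(n/2^J)$. Therefore
$$\mathbb E\,\mathrm{STAB}=\Omega\big(n(3/2)^J\big).$$

*The optimal cost.* Pair tokens within blocks of level 0, then within blocks of level 1, and so on, counting hubs with their ladders. Level 0 costs $O(n)$. A block of level $j$ passes on $O(\sqrt{qn_j})$ tokens in expectation by (3), and we charge each of them $O(3^j)$. Hence
$$\mathbb E\,\mathrm{OPT}=O(n)\Big(1+\sum_{j\le J}\frac{3^j}{\sqrt{2^jP_jN}}\Big).$$

For the planar choice this is $O(n)$. Since $k=\Theta(9^J)$, the price is $\Omega((3/2)^J)=\Omega(k^\alpha)$. This proves (1).

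For the second choice with $\delta\le2$, it is $O(nJ3^{J(1-\delta/2)})$. Since $k=\Theta(3^{\delta J})$, the price is $\Omega(3^{\delta J/2}2^{-J}/J)=\Omega(k^{1/2-p/\delta}/\log k)$. This proves (2).

*The load.* For $\delta>\log_34$, use the second choice. Each center has charge less than $q$. So the expected number of active centers in the right end at time $\tau_J$ is $\Omega(k/2^J)=\Omega(k^{1-p/\delta})$. Each of them has settled its whole block of level $J-1$, which has $\Omega(n)$ vertices.

For $1\le\delta\le\log_34$, take a path with unit edges, except for a middle edge of length $n$. Apply Lemma 4 to the indicator of one half. The half with nonnegative total charge then has expected charge $\Omega(q\sqrt k)$. So in expectation $\Omega(\sqrt k)$ centers settle their entire half. This proves (3).

For (4), take a star with distinct edge lengths in $[1,2]$. Every search visits the other vertices in one common order. The later half of this order contains at least $n/2-k\ge n/6$ non-centers. They belong to at least $k/6$ centers, and each of these settles $\Omega(n)$ vertices. ∎

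## 6 Conclusions

With random centers and any quota $q\ge3$, the worst price of stability over all networks is $\Theta(k^{\alpha})$, and planarity does not lower it. Bounded dimension together with polynomial spread gives circle growing a polynomial saving in $k$, up to logarithmic factors, while planarity alone gives none. Our lower bounds do not cover $q=2$, where centers and non-centers are interchangeable and a rung has no bias.

Several questions remain.

- Our bounds on the load match, up to logarithms, for fixed quotas. What is the correct exponent when $q$ is a power of $k$?
- Our planar example has unbounded dimension, and our two-dimensional example is not planar. What are the price and the load on a square grid with edge lengths in $[1,2]$?
- How small can the price of stability be made when the centers are chosen deliberately?

## References

[1] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4 (1984), 259–264.

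[2] D. Avis, B. Davis and J. M. Steele. Probabilistic analysis of a greedy heuristic for Euclidean matching. *Probability in the Engineering and Informational Sciences* 2 (1988), 143–156.

[3] K. Bringmann, C. Engels, B. Manthey and B. V. R. Rao. Random shortest paths: non-Euclidean instances for metric optimization problems. arXiv:1306.3030.

[4] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78 (1980), 385–390.

[5] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9 (1981), 586–596. See also J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, *Ann. Statist.* 14 (1986), 753–758.

[6] Y. Emek, T. Langner and R. Wattenhofer. The price of matching with metric preferences. *ESA 2015*.

[7] D. Eppstein, M. T. Goodrich, D. Korkmaz and N. Mamano. Defining equitable geographic districts in road networks via stable matching. arXiv:1706.09593.

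[8] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69 (1962), 9–15.

[9] C. Hoffman, A. E. Holroyd and Y. Peres. A stable marriage of Poisson and Lebesgue. *Ann. Probab.* 34 (2006), 1241–1272.

[10] A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm. Poisson matching. *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009), 266–287.

[11] A. Ottolini and S. Steinerberger. Greedy matching in optimal transport with concave cost. arXiv:2307.03140.

[12] E. M. Reingold and R. E. Tarjan. On a greedy heuristic for complete matching. *SIAM J. Comput.* 10 (1981), 676–681.

[13] M. Yang and S. H. Yu. A sharp finite-sample matching inequality with applications to stochastic online metric matching. arXiv:2612.45832.
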